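# SEMI–SMOOTH NEWTON METHODS FOR VECTOR OBSTACLE PROBLEMS: FAILURE OF GLOBAL CONVERGENCE AT EVERY OBTUSE ANGLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ito and Kunisch proved that the semi–smooth Newton method with full steps converges globally for the penalized scalar obstacle problem. We determine to which polyhedral pointwise constraints on vector–valued functions this theorem extends. For the Laplacian on any bounded Lipschitz domain, the method converges for all loads, penalty parameters and initial values if and only if no two facet normals have a positive inner product. If two facets form an obtuse angle, however close to a right angle, then for every sufficiently large penalty parameter we construct a smooth load for which the iteration, started from the unconstrained solution, does not converge. The failure persists under small perturbations of the load. It also occurs for the Moreau–Yosida regularization of every $C^2$ convex body of dimension at least two.

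**Mathematics Subject Classification.** 49J40, 49M15, 65K15.

**Keywords and phrases.** Semi–smooth Newton methods, active set strategies, vector obstacle problems, global convergence, cycling.

## 1. Introduction

We study the global behavior of Newton's method for regularizations of the problem

$$
\begin{cases}\min\ \dfrac12\displaystyle\int_\Omega|\nabla y|^2\,dx-(f,y)\\ y\in H_0^1(\Omega)^d\\ y(x)\in K\ \text{ a.e. in }\Omega .\end{cases}\tag{1.1}
$$

Here $\Omega\subset\mathbb R^n$, $n\ge1$, is a bounded Lipschitz domain and $f\in L^2(\Omega)^d$. Unless stated otherwise,

$$
K=\{y\in\mathbb R^d:\ \nu_i\cdot y\le\psi_i,\ i=1,\dots,M\},\tag{1.2}
$$

where the $\nu_i$ are distinct unit vectors, the $\psi_i$ are positive constants, and no inequality is redundant. Let $A=-\Delta:H_0^1(\Omega)\to H^{-1}(\Omega)$ act on each component. For $\gamma>0$ the regularized optimality condition is

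$$
Ay+\gamma F(y)=f,\tag{1.3}
$$

with one of the two customary choices

$$
F(y)=\sum_{i=1}^M\max(0,\nu_i\cdot y-\psi_i)\,\nu_i,\tag{R1}
$$

$$
F(y)=y-\Pi_K y,\tag{R2}
$$

where $\Pi_K$ is the Euclidean projection onto $K$. In both cases $F$ is the Lipschitz continuous gradient of a convex function, so (1.3) has a unique solution $y_\gamma$.

Both choices lead to active set methods. Let $N$ be the matrix with rows $\nu_i^T$, and put $C=NN^T$.

- For (R1), every $J\subset\{1,\dots,M\}$ is called admissible, $D_J$ is the diagonal indicator matrix of $J$, and $J(y)=\{i:\nu_i\cdot y>\psi_i\}$.
- For (R2), $J$ is admissible if $(\nu_i)_{i\in J}$ is linearly independent, and $D_J$ is $C_{JJ}^{-1}$ extended by zero. By Carathéodory's theorem the problem of projecting $y$ onto $K$ has a Lagrange multiplier with admissible support. We let $J(y)$ be the first such support in a fixed ordering.

Set

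$$
\mu^J(y)=D_J(Ny-\psi),\qquad \mu(y)=\mu^{J(y)}(y),\qquad G(y)=N^TD_{J(y)}N .
$$

Then $F=N^T\mu$, and $G(y)$ is the derivative of the affine piece of $F$ selected at $y$.

**Algorithm.**

(i) *Choose $y_0\in H_0^1(\Omega)^d$ and put $k=0$.*

(ii) *Compute $y_{k+1}\in H_0^1(\Omega)^d$ from*

$$
Ay_{k+1}+\gamma\big(F(y_k)+G(y_k)(y_{k+1}-y_k)\big)=f.\tag{1.4}
$$

(iii) *Increase $k$ by one and return to* (ii).

For $d=M=1$ this is the primal–dual active set algorithm of Ito and Kunisch [11]. They proved convergence for every $\gamma$ and every $y_0$ by a weak maximum principle [11, Th. 2.1]. For bilateral constraints, where $d=1$ and $M=2$, they obtained local superlinear convergence [11, Prop. 4.1]. Our purpose is to find the exact limit of their global theorem within the class (1.2).

**Theorem 1.1.** *Fix $\Omega$, a polyhedron (1.2), and either (R1) or (R2). The iterates converge to $y_\gamma$ in $H_0^1(\Omega)^d$ for all $f$, $\gamma$ and $y_0$ if and only if*

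$$
\nu_i\cdot\nu_j\le0\quad\text{for all } i\ne j.\tag{1.5}
$$

*If (1.5) fails, then for every sufficiently large $\gamma$ there is a load $f\in C_c^\infty(\Omega)^d$ for which the iterates do not converge in $L^2(\Omega)^d$, neither from $y_0=A^{-1}f$ nor from any feasible $y_0$.*

Condition (1.5) says that no two facet hyperplanes enclose an obtuse angle. It holds for boxes and for the Gibbs simplex, for which penalized Newton methods are used in phase field computations [6]. The main part of the theorem is the counterexample. It needs only two constraints, and $\varepsilon=\nu_1\cdot\nu_2$ may be any number in $(0,1)$. For $\varepsilon=0$ two constraints decouple into problems covered by [11]. Thus an arbitrarily small rotation of one normal destroys global convergence.

Let us relate this to earlier work. In finite dimensions, active set methods converge globally for M–matrices and for sufficiently small perturbations of a given M–matrix [9]. They can cycle for P–matrices [2] and for strictly convex quadratic programs [8]. In those examples the matrix is chosen for the purpose. Here the operator, the domain and the constraint set are prescribed, and only the load and the penalty parameter are at our disposal. Our example also shows that, for systems, the perturbation result of [9] has no counterpart in function space which is uniform in $\gamma$. Divergence of undamped iterations in optimal control is observed numerically in [14], and globalized variants are developed in [1, 14]. One ingredient of our construction is the layer by layer release of active nodes, which is described in [11] and analyzed in [12].

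The sufficiency of (1.5) is obtained by a change of unknowns, after which the classical monotonicity argument for policy iteration applies; compare [5, 11] and, for systems with interconnected obstacles, [13]. For an interval this change of unknowns is a penalized analogue of the decomposition of a Dynkin game into two coupled stopping problems [4]. Condition (1.5) itself is familiar from reflection groups [7] and from order preserving projections onto cones [10].

Section 2 proves convergence under (1.5). In Section 3 we construct a cycle for finitely many point constraints on a half–line. Section 4 transfers it to $\Omega$ and gives a lower bound on the length of cycles. Section 5 discusses particular constraint sets.

We shall use the following vector form of Kato's inequality.

**Lemma 1.1.** *Let $V$ be a bounded measurable field of symmetric positive semidefinite matrices. If $w\in H_0^1(\Omega)^d$ solves $Aw+Vw=b$ with $b\in L^2(\Omega)^d$, then $|w|\le A^{-1}|b|$ a.e.*

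*Proof.* For $\varrho>0$ put $h=(|w|^2+\varrho^2)^{1/2}$, and test with $\phi w/h$, where $0\le\phi\in C_c^\infty(\Omega)$. Since $|\nabla h|\le|\nabla w|$, this gives $(\nabla h,\nabla\phi)\le(|b|,\phi)$. As $h-\varrho\in H_0^1(\Omega)$, the maximum principle yields $h-\varrho\le A^{-1}|b|$. Let $\varrho\to0$. □

## 2. Global and local convergence in the absence of obtuse angles

In this section (1.5) is assumed. For (R1) we allow arbitrary $\psi_i\in L^2(\Omega)$. This includes the shifted multipliers

$$
\lambda_i=\max\big(0,\bar\lambda_i+\gamma(\nu_i\cdot y-\psi_i)\big),\qquad\bar\lambda_i\in L^2(\Omega),\tag{2.1}
$$

used in [11], since the shift amounts to replacing $\psi_i$ by $\psi_i-\bar\lambda_i/\gamma$. Inequalities between vectors or matrices are meant entrywise.

**Lemma 2.1.** *There is $\sigma\in\mathbb R^M$ with positive entries such that, for every admissible $J$ and $E_J=I-D_JC$,*

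$$
E_J\ge0,\qquad E_J\sigma\le\sigma,\qquad \mu^J(y)\le\mu(y)\ \text{ for all }y .
$$

*Proof.* The symmetric matrix $I-C$ is nonnegative. By the Perron–Frobenius theorem each irreducible diagonal block of $C$ has a positive eigenvector. Its eigenvalue is nonnegative because $C$ is a Gram matrix. Joining these vectors gives $\sigma>0$ with $C\sigma\ge0$.

A symmetric positive definite matrix with nonpositive off–diagonal entries has a nonnegative inverse [3]. Hence $D_J\ge0$ for both regularizations, and $E_J\sigma\le\sigma$ follows. The rows of $E_J$ outside $J$ are rows of $I$. The rows in $J$ are those of $I-C$ for (R1), and those of $(0,\,-C_{JJ}^{-1}C_{JJ^c})$ for (R2). Thus $E_J\ge0$.

The last inequality is clear for (R1). For (R2), the multiplier $\mu=\mu(y)$ is nonnegative, and $\Pi_Ky\in K$ means $C\mu\ge Ny-\psi$. Consequently $C_{JJ}\mu_J\ge(Ny-\psi)_J$. Multiplication by $C_{JJ}^{-1}$ gives the claim. □

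Let $J_k=J(y_k)$ and $J_\gamma=J(y_\gamma)$; these sets depend on $x$. For $k\ge1$ define

$$
u_k=-\gamma A^{-1}\mu^{J_{k-1}}(y_k),\qquad u_\gamma=-\gamma A^{-1}\mu(y_\gamma).\tag{2.2}
$$

These functions have one component for each constraint, and

$$
y_k=A^{-1}f+N^Tu_k,\qquad y_\gamma=A^{-1}f+N^Tu_\gamma .
$$

**Proposition 2.1.** *We have $u_\gamma\le u_{k+1}\le u_k$ for $k\ge1$, and $u_k\to u_\gamma$ in $L^2(\Omega)^M$.*

*Proof.* The operator $R=\gamma(A+\gamma)^{-1}$ preserves order and has norm less than one on $L^2(\Omega)$. The map $\Phi_J(u)=u-\mu^J(A^{-1}f+N^Tu)$ is affine with linear part $E_J$, and (2.2) becomes

$$
u_k=R\,\Phi_{J_{k-1}}(u_k),\qquad u_\gamma=R\,\Phi_{J_\gamma}(u_\gamma).
$$

By Lemma 2.1, the choice $J=J_k$ minimizes all components of $\Phi_J(u_k)$, and $J=J_\gamma$ minimizes those of $\Phi_J(u_\gamma)$.

For $v\in L^2(\Omega)^M$ write $[v]=\max_i v_i^+/\sigma_i$. Then $E_Jv\le[v]\sigma$. Hence $v\le RE_Jv$, with measurable $J=J(x)$, implies $[v]\le R[v]$ and therefore $v\le0$. We apply this to

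$$
u_{k+1}-u_k\le RE_{J_k}(u_{k+1}-u_k),\qquad u_\gamma-u_k\le RE_{J_{k-1}}(u_\gamma-u_k),
$$

and obtain the asserted ordering. Moreover,

$$
u_{k+1}=R\,\Phi_{J_k}(u_{k+1})\le R\,\Phi_{J_k}(u_k)\le R\,\Phi_{J_\gamma}(u_k).
$$

Thus $[u_{k+1}-u_\gamma]\le R[u_k-u_\gamma]$, which proves convergence. □

**Theorem 2.1.** *If (1.5) holds, then for all $f$, $\gamma$ and $y_0$ the iterates converge superlinearly to $y_\gamma$ in $H_0^1(\Omega)^d$.*

*Proof.* By Proposition 2.1, $y_k\to y_\gamma$ in $L^2$. Subtracting (1.3) from (1.4) gives

$$
(A+\gamma G(y_k))(y_{k+1}-y_\gamma)=\gamma N^T\xi_k,\qquad \xi_k=\mu(y_\gamma)-\mu^{J_k}(y_\gamma).
$$

So $|y_{k+1}-y_\gamma|_{H_0^1}\le c|\xi_k|_{L^2}$, with constants $c$ independent of $k$. The map $\mu=\max_J\mu^J$ is Lipschitz continuous and $\mu(y_k)=\mu^{J_k}(y_k)$. Hence $|\xi_k|\le c|y_k-y_\gamma|$ pointwise, and $y_k\to y_\gamma$ in $H_0^1$.

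Let $\beta(x)>0$ be the least nonzero number among $|\mu(y_\gamma)-\mu^J(y_\gamma)|(x)$, with $\beta(x)=\infty$ if there is none. The set $Z_k=\{\xi_k\neq0\}$ is contained in $\{c|y_k-y_\gamma|\ge\beta\}$, so its measure tends to zero. Choose $q>2$ with $H_0^1\subset L^q$. Then

$$
|\xi_k|_{L^2}\le c\,|Z_k|^{1/2-1/q}\,|y_k-y_\gamma|_{H_0^1},
$$

and the convergence is superlinear. □

**Remark 2.1.** For $d=1$, $\nu_1=1$, $\nu_2=-1$ and shifts as in (2.1), the theorem applies to the bilateral algorithm of [11, Sect. 4].

## 3. A cycle for point constraints

Let $\nu_1,\nu_2$ be unit vectors with $\varepsilon=\nu_1\cdot\nu_2\in(0,1)$. We first consider a model on the half–line $s\ge0$ in which the penalty acts at finitely many points.

A *pin* $p$ has a type $i_p\in\{1,2\}$, a site $s_p>0$, a threshold $t_p$ and a compliance $c_p>0$. Given a set $S$ of active pins, the state $Y$, the *forces* $\lambda_p$ for $p\in S$, and the *readings* $r_p$ of all pins are defined by

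$$
Y(s)=-\sum_{p\in S}\lambda_p\min(s,s_p)\,\nu_{i_p},\qquad r_p=\nu_{i_p}\cdot Y(s_p),\qquad c_p\lambda_p=r_p-t_p\quad(p\in S).\tag{3.1}
$$

The matrix $\Gamma_{pq}=(\nu_{i_p}\cdot\nu_{i_q})\min(s_p,s_q)$ is a Gram matrix, and (3.1) is the uniquely solvable system $(\Gamma_{SS}+\operatorname{diag}c_S)\lambda=-t_S$. The next active set is

$$
S^+=\{p:\ r_p>t_p\}.
$$

**Proposition 3.1.** *Let $m=\lceil50/\varepsilon^2\rceil$ and $\ell=2m+2$. There is a finite family of pins with pairwise distinct sites such that:*

(a) *$r_p\ne t_p$ for every pin $p$ and every active set $S$;*

(b) *the sequence $S_0=\emptyset$, $S_{k+1}=S_k^+$ satisfies $S_{k+\ell}=S_k$ for $k\ge1$;*

(c) *one of the pins belongs to $S_k$ precisely when $k\equiv1\pmod\ell$.*

The idea is as follows. A group of pins of type 2 is released one at a time. Each release raises $\nu_1\cdot Y$ by an amount of order $\varepsilon$, and increasingly stiff pins of type 1 retain these gains. The accumulated height is then held at a second site while the retaining pins are released. When the hold ends, $\nu_1\cdot Y$ drops there in a single step. This makes $\nu_2\cdot Y$ jump upwards at the first group and activates all of its pins again.

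### 3.1. The pins and their limiting behavior

Put

$$
\theta=\frac1{10},\qquad h_j=1+\frac{2^{-j}}5,\qquad \tau_j=\frac{\varepsilon(4j-7)}{10},\qquad \varphi(b)=\frac b{10}-\frac{\varepsilon^3}{100}.
$$

With small parameters $\omega,\delta,c$, we use the following pins.

| pin | type | site | threshold | compliance |
|---|---|---|---|---|
| $P$ | 2 | $\theta$ | $t_P=-\frac15-\frac{\varepsilon^2}{100}$ | $c$ |
| $Q$ | 2 | $1$ | $-2$ | $c$ |
| $B_j$, $1\le j\le m$ | 2 | $1+2^j\delta$ | $-2+h_j$ | $c$ |
| $L_j$, $1\le j\le m+1$ | 1 | $1+2^{j-1}\delta$ | $\tau_j$ | $\omega^j$ |
| $T_j$, $1\le j\le m$ | 1 | $\theta$ | $\rho_j$ | $\omega^j$ |

The numbers $\rho_j$ are chosen so that

$$
\varphi(\tau_m)<\rho_1<\dots<\rho_m<\varphi(\tau_{m+1}),\qquad q_j:=t_P+2+\varepsilon(\tau_j-\rho_j)\ne0.\tag{3.2}
$$

They are positive. Since $\tau_{j+1}-\tau_j=2\varepsilon/5$ and $\rho_{j+1}-\rho_j<\varepsilon/25$, the sequence $q_j$ is increasing. The choice of $m$ gives

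$$
q_1<q_2<\frac95+\varepsilon\big(\tau_2-\varphi(\tau_m)\big)\le\frac95-\frac{\varepsilon^2(4m-18)}{100}<0.\tag{3.3}
$$

Let $d_p=\lambda_p$ for $p\in S$ and $d_p=r_p-t_p$ otherwise, so that $S^+=\{p:d_p>0\}$. The pins of type 2 have distinct sites. Hence the matrix of (3.1) is still positive definite for $c=0$, and $d_p$ is continuous at $c=0$.

In the rest of this section, *the limit* means that we set $c=0$, then let $\delta\to0$, and then let $\omega\to0$. For a given $S$ we call $p$ *selected* if the limit of $d_p$ lies in $(0,\infty]$, and *rejected* if it lies in $[-\infty,0)$. A pin whose limiting reading is above or below its threshold is selected or rejected accordingly.

Write $Y=u_1\nu_1+u_2\nu_2$ and $z_i=\nu_i\cdot Y$. Then

$$
(1-\varepsilon^2)u_1=z_1-\varepsilon z_2,\qquad(1-\varepsilon^2)u_2=z_2-\varepsilon z_1.\tag{3.4}
$$

Each $u_i$ is piecewise linear, vanishes at $0$ and is eventually constant. The jump of $u_i'$ at a site is the sum of the forces of type $i$ there.

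All sets $S$ considered below contain $P$ and at least one $L_j$, and they contain $Q$ whenever they contain some $B_j$. For such a set, let $g$ be the piecewise linear function with $g(0)=0$ which interpolates the thresholds of the active pins of type 2 and is constant beyond the last of them. Its values at the pins do not depend on $\delta$.

**Lemma 3.1.** *For such a set $S$ the following statements hold.*

(a) *The values $z_i(\theta)$ and $z_i(1)$ have finite limits $a_i$ and $b_i$. The reading of a pin at a site $s\ge1$ tends to $b_1+\varepsilon(g(s)-g(1))$ for type 1, and to $b_2+g(s)-g(1)$ for type 2.*

(b) *In each of the families $(L_j)$ and $(T_j)$, the reading of the active pin of highest index, if there is one, tends to its threshold. The sum of the forces in the family has a finite limit.*

(c) *For $c=0$ and fixed $\omega$, the force of an active pin of type 2 is the jump of $g'$ at its site plus $O(1)$ as $\delta\to0$.*

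(d) *If no $B_j$ is active and one of the families in* (b) *has at least two active pins, then its active pin of highest index is rejected.*

*Proof.* Let $\mathcal I$ denote piecewise linear interpolation at $0$ and at the active sites of type 2, with constant continuation. For $c=0$ we have $u_2=g-\varepsilon\mathcal Iu_1$, so that

$$
z_1=\varepsilon g+u_1-\varepsilon^2\mathcal Iu_1,\qquad z_2=g+\varepsilon(u_1-\mathcal Iu_1).\tag{3.5}
$$

The forces of type 1 therefore solve

$$
c_p\lambda_p+\sum_{q\in S,\ i_q=1}k_{pq}\lambda_q=\varepsilon g(s_p)-t_p,\qquad k_{pq}=\min(s_p,s_q)-\varepsilon^2\big(\mathcal I\min(\cdot,s_q)\big)(s_p).
$$

As $\delta\to0$, each site $s_p$ tends to a point $\bar s_p\in\{\theta,1\}$, and $k_{pq}\to\bar k(\bar s_p,\bar s_q)$, where

$$
\bar k(s,s')=\begin{cases}(1-\varepsilon^2)\min(s,s')&\text{if }Q\in S,\\ \min(s,s')-\varepsilon^2\theta&\text{if }Q\notin S.\end{cases}
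$$

In both cases $\bar k$ is a positive definite $2\times2$ matrix on $\{\theta,1\}$. Since the compliances of type 1 are positive, the forces of type 1 converge as $\delta\to0$. In particular $u_1$ and $\mathcal Iu_1$ are Lipschitz continuous uniformly in $\delta$. This proves (c). By (3.5) it also shows that $z_1-\varepsilon g$ and $z_2-g$ vary by $O(\delta)$ over the sites $s\ge1$.

After passing to $\delta=0$, consider a family with at least one active pin. Let $v$ be the common value of $z_1-\varepsilon g$ at its sites. Its total force is $\Lambda=W(v-\bar v)$. Here $W=\sum c_p^{-1}$, summed over its active pins, and $\bar v$ is the mean of $t_p-\varepsilon g(s_p)$ with weights $c_p^{-1}$. The vector of the one or two total forces thus solves

$$
(\bar k+\operatorname{diag}W^{-1})\Lambda=-\bar v,
$$

with $\bar k$ restricted to the families present. As $\omega\to0$, we have $W\to\infty$, and $\bar v$ tends to the value of $t_p-\varepsilon g(s_p)$ at the active pin of highest index. Hence $\Lambda$ converges and $v-\bar v\to0$. Together with (3.5), this proves (a) and (b).

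In (d), all pins of the family have the same limiting reading, which is the highest active threshold. The forces of the other active pins tend to $+\infty$. Since the total force stays bounded, the remaining force tends to $-\infty$. □

**Lemma 3.2.** *With the same notation:*

(a) *If $Q\in S$ and no $T_j$ is active, then $a_1=\varphi(b_1)$.*

(b) *The pin $P$ is selected if $Q\in S$ and $a_1\ge\varphi(b_1)$. It is also selected if $Q\notin S$ and $a_1\ge0$.*

(c) *Suppose that no $B_j$ is active, and put $q=t_P+2+\varepsilon(b_1-a_1)$. Then $Q$ is selected if $q>0$ and rejected if $q<0$. Moreover $b_2=-2$ if $Q\in S$, and $b_2=-2+q$ otherwise.*

*Proof.* We use (3.4), together with $a_2=t_P$, and $b_2=-2$ if $Q\in S$.

In (a), the function $u_1$ is linear on $[0,1]$. Thus $a_1-\varepsilon t_P=\theta(b_1+2\varepsilon)$, which is the claim.

The force of $P$ is $(\theta u_2(1)-u_2(\theta))/(\theta(1-\theta))$. If $Q\in S$, its limit is a positive multiple of

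$$
\theta(-2-\varepsilon b_1)-(t_P-\varepsilon a_1)=\frac{\varepsilon^2(1-\varepsilon^2)}{100}+\varepsilon\big(a_1-\varphi(b_1)\big).
$$

If $Q\notin S$, then $u_2(1)=u_2(\theta)$, and the limit is a positive multiple of $\varepsilon a_1-t_P$. This proves (b).

In (c), an active $Q$ has force $(u_2(\theta)-u_2(1))/(1-\theta)$, whose limit is a positive multiple of $q$. If $Q$ is inactive, then $u_2(1)=u_2(\theta)$ gives $b_2=-2+q$. □

### 3.2. Proof of Proposition 3.1

The state belonging to $S_0=\emptyset$ is zero, so

$$
S_1=\{p:t_p<0\}=\{P,Q,B_1,\dots,B_m,L_1\}.
$$

We follow the iteration in the limit and fix the parameters afterwards.

*Step 1: ascent.* For $1\le k\le m$, say that $S$ is of stage $k$ if its pins of type 2 are $P,Q,B_k,\dots,B_m$, if it contains no $T_j$, and if $L_k$ is its highest pin in the family $(L_j)$. No condition is placed on $L_1,\dots,L_{k-1}$. The set $S_1$ is of stage 1.

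Let $S$ be of stage $k$. In the variable $\xi=(s-1)/\delta$, the function $g+2$ increases linearly from $0$ to $h_k$ on $[0,2^k]$. It then interpolates the strictly convex, decreasing function $1+1/(5\xi)$ at $2^k,\dots,2^m$, and is constant afterwards. Hence, as $\delta\to0$, the jump of $g'$ tends to $-\infty$ at $B_k$, and to $+\infty$ at $Q$ and at $B_j$ for $j>k$. By Lemma 3.1(c), $B_k$ is rejected, while $Q,B_{k+1},\dots,B_m$ are selected. For $j<k$ the limiting reading of $B_j$ is at most $-2+h_k/2<-2+h_j$, so $B_j$ is rejected.

At the site of $L_k$ we have $g=-2+h_k/2$. Lemma 3.1(a,b) gives $b_1=\tau_k-\varepsilon h_k/2$, and the limiting reading of $L_j$ for $j>k$ is

$$
\tau_k+\varepsilon\,(h_{j-1}-h_k/2).
$$

For $j=k+1$ this exceeds $\tau_k+\varepsilon/2>\tau_{k+1}$. For $j\ge k+2$ it is at most $\tau_k+11\varepsilon/20<\tau_{k+2}$. Thus $L_{k+1}$ is selected and all higher $L_j$ are rejected.

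By Lemma 3.2(a,b), $P$ is selected and $a_1=\varphi(b_1)<\rho_1$, so every $T_j$ is rejected. For $k<m$ the next set is therefore of stage $k+1$. For $k=m$ we note in addition that $L_1$ is selected, since its limiting reading is at least $b_1>\tau_1$.

*Step 2: the turning point.* Let $S$ contain $P,Q,L_1,L_{m+1}$, no $B_j$ and no $T_j$. Then $b_1=\tau_{m+1}$ and $a_1=\varphi(\tau_{m+1})>\rho_m$. All $T_j$ and $L_1,\dots,L_m$ are selected, and $L_{m+1}$ is rejected by Lemma 3.1(d). Since $b_1>a_1$, Lemma 3.2 shows that $P$ and $Q$ are selected. Each $B_j$ has limiting reading $-2$ and is rejected.

The next set is thus $X_m$. Here, for $1\le j\le m$, the set $X_j$ consists of

$$
P,\quad L_1,\dots,L_j,\quad T_1,\dots,T_j,
$$

together with $Q$ if $j=m$ or $q_{j+1}>0$.

*Step 3: descent.* Let $S=X_j$. Then $b_1=\tau_j$ and $a_1=\rho_j$. By (3.2) and Lemma 3.2(b), $P$ is selected. By Lemma 3.2(c), $Q$ is selected if $q_j>0$ and rejected if $q_j<0$. If $Q\notin X_j$, then $q_j<q_{j+1}<0$. So $b_2\le-2$ in every case, and all $B_i$ are rejected.

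The pins $L_i,T_i$ are selected for $i<j$ and rejected for $i>j$. For $j\ge2$, Lemma 3.1(d) shows that $L_j$ and $T_j$ are rejected, and the next set is $X_{j-1}$.

Let $j=1$. By (3.3), $Q$ is inactive and is rejected. Since $u_2(1)=u_2(\theta)$, we have in the limit

$$
\lambda_{L_1}=\frac{u_1(\theta)-u_1(1)}{1-\theta}=\frac{\rho_1-\tau_1}{1-\theta}>0,
$$

$$
\lambda_{L_1}+\lambda_{T_1}=-\frac{u_1(\theta)}\theta=-\frac{\rho_1-\varepsilon t_P}{\theta(1-\varepsilon^2)}<0 .
$$

Thus $L_1$ is selected and $T_1$ is rejected. The next set is $\{P,L_1\}$.

*Step 4: return.* For $S=\{P,L_1\}$ the limiting equations are

$$
-\theta(\lambda_P+\varepsilon\lambda_{L_1})=t_P,\qquad-\lambda_{L_1}-\varepsilon\theta\lambda_P=\tau_1 .
$$

Their solution is $\lambda_P=2$, $\lambda_{L_1}=\varepsilon/10$, so both pins are selected. Furthermore $a_1<0<\rho_1$ and $b_1=\tau_1$, so all other pins of type 1 are rejected. Finally,

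$$
b_2=-\frac15-\frac{\varepsilon^2}{10}>-\frac9{10}\ge-2+h_j\qquad(1\le j\le m).
$$

Hence $Q$ and all $B_j$ are selected, and the next set is $S_1$.

*Step 5: choice of parameters.* Steps 1–4 involve finitely many pairs $(S,p)$. Choose first $\omega$, then $\delta$, then $c>0$ so small that every $d_p$ used there has the sign of its limit. These strict inequalities, and the signs of the thresholds, survive small changes of sites and thresholds. We first move the sites to make them pairwise distinct.

Next, for every $S$,

$$
r-t=-\big(I+\Gamma\operatorname{diag}(\chi_S(p)/c_p)\big)^{-1}t.
$$

The inverse exists because a product of two positive semidefinite matrices has nonnegative eigenvalues. So each $r_p-t_p$ is a nonzero linear function of $t$, and a small change of $t$ avoiding finitely many hyperplanes gives (a).

The iteration returns to $S_1$ after $m+1+m+1=\ell$ steps, which proves (b). The pin $B_1$ has property (c). □

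## 4. Failure of convergence in function space

We give a version of the counterexample which also covers curved constraints. Let $K\subset\mathbb R^d$ be closed and convex, with $0$ in its interior. Let $F$ and $G$ be Borel maps, with $G(y)$ symmetric positive semidefinite, such that

$$
|F(y)|\le c_1\operatorname{dist}(y,K),\qquad|G(y)|\le c_1,\qquad G=0\ \text{ on }K.\tag{4.1}
$$

Assume that there are points $e_1,e_2\in K$ and unit vectors $\nu_1,\nu_2$ with $\varepsilon=\nu_1\cdot\nu_2\in(0,1)$ such that, for $i=1,2$ and $\eta\to0^+$,

$$
\eta^{-1}F(e_i+\eta v)\to(\nu_i\cdot v)^+\nu_i,\qquad G(e_i+\eta v)\to\chi_{\{\nu_i\cdot v>0\}}\,\nu_i\nu_i^T,\tag{4.2}
$$

uniformly on compact subsets of $\{v:\nu_i\cdot v\ne0\}$.

Fix the pins of Proposition 3.1. Let $\mathcal G$ be the Green function of $A$, choose $x_0\in\Omega$, and put $H=\beta\,\mathcal G(\cdot,x_0)$. For $n\ge2$ take $\beta>0$ small. The sets $\Sigma_p=\{H=s_p\}$ then lie so close to the pole that they are disjoint compact smooth hypersurfaces on which $\nabla H\ne0$. For $n=1$ take $\beta$ so large that $\max H>\max_p s_p$; then each $\Sigma_p$ consists of two points. In both cases $\min(H,s_p)\in H_0^1(\Omega)\cap C(\bar\Omega)$, and integration by parts gives

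$$
A\min(H,s_p)=\mathfrak m_p,\qquad\mathfrak m_p:=|\nabla H|\,\mathcal H^{n-1}|_{\Sigma_p}.\tag{4.3}
$$

We replace each pin by a thin layer. With $\mathbf n$ a unit normal field on $\Sigma_p$, put

$$
U_p=\Big\{x+r\,\mathbf n(x):\ x\in\Sigma_p,\ |r|\le\frac{|\nabla H(x)|}{2c_p\gamma}\Big\},
$$

and let $U_p'$ be the open $\gamma^{-2}$–neighborhood of $U_p$. For large $\gamma$ the sets $U_p'$ are disjoint and lie in a fixed compact set $Z\subset\Omega$. Tubular coordinates show that, as $\gamma\to\infty$,

$$
\gamma\chi_{U_p}\,dx\rightharpoonup c_p^{-1}\mathfrak m_p,\qquad\gamma\,|U_p'\setminus U_p|\to0,\qquad\gamma\,|U_p'\cap B(x,r)|\le c_2r^{n-1},\tag{4.4}
$$

where $c_2$ is independent of $x$, $r$ and $\gamma$.

**Lemma 4.1.** *Let $S$ be a set of pins with state $Y$, and let $\gamma\to\infty$ along a sequence. Let $V_\gamma$ and $b_\gamma$ be uniformly bounded measurable fields which vanish outside $\bigcup_pU_p'$, with $V_\gamma$ symmetric positive semidefinite. Suppose that for every $p$*

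$$
\big|V_\gamma-\chi_S(p)\,\nu_{i_p}\nu_{i_p}^T\big|_{L^\infty(U_p)}+\big|b_\gamma-\chi_S(p)\,t_p\nu_{i_p}\big|_{L^\infty(U_p)}\to0 .
$$

*Then the solutions of $Aw_\gamma+\gamma V_\gamma w_\gamma=\gamma b_\gamma$ converge to $W=Y\circ H$ in $L^\infty(\Omega)^d$.*

*Proof.* The function $W$ is continuous and equals $Y(s_p)$ on $\Sigma_p$. By (3.1) and (4.4),

$$
\gamma(b_\gamma-V_\gamma W)\,dx\rightharpoonup-\sum_{p\in S}\lambda_p\nu_{i_p}\mathfrak m_p .
$$

By (4.3), the Green potential of the limit is $W$.

We claim that $\tilde w_\gamma=\gamma A^{-1}(b_\gamma-V_\gamma W)$ converges to $W$ uniformly. For each $a>0$ the kernel $\min(\mathcal G,a)$ is uniformly continuous on $\bar\Omega\times Z$, so the potentials formed with this kernel converge uniformly. For $n=1$ this suffices. For $n\ge2$, the remainder $(\mathcal G-a)^+$ is supported in $\{|x-x'|\le r_a\}$, where $r_a\to0$ as $a\to\infty$. It is bounded by a constant times $|x-x'|^{3/2-n}$. By the last estimate in (4.4), its contribution is $O(r_a^{1/2})$, uniformly in $x$ and $\gamma$. The same holds for the limit measure, and the claim follows.

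Now

$$
(A+\gamma V_\gamma)(w_\gamma-\tilde w_\gamma)=\gamma V_\gamma(W-\tilde w_\gamma).
$$

Lemma 1.1 gives $|w_\gamma-\tilde w_\gamma|\le|W-\tilde w_\gamma|_{L^\infty}\,A^{-1}(\gamma|V_\gamma|)$. The last factor is uniformly bounded by (4.4), which completes the proof. □

**Theorem 4.1.** *Assume (4.1) and (4.2). There are $\gamma_0,c_0>0$ such that for every $\gamma\ge\gamma_0$ there exists $f_\gamma\in C_c^\infty(\Omega)^d$ with the following property. If $|f-f_\gamma|_{L^\infty}\le c_0$, and if $y_0=A^{-1}f$ or $y_0$ takes its values in $K$, then the iterates (1.4) satisfy*

$$
\limsup_{k\to\infty}|y_{k+1}-y_k|_{L^2}\ge c_0 .
$$

*Proof.* Let $Y_k$ be the state of $S_k$, and put $W_k=Y_k\circ H$. Thus $W_0=0$, and there are only finitely many different $W_k$. By Proposition 3.1(a) there is $\kappa>0$ with

$$
|\nu_{i_p}\cdot Y_k(s_p)-t_p|\ge3\kappa\quad\text{for all }p,k.\tag{4.5}
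$$

Choose $\zeta_p\in C_c^\infty(U_p')$ with $0\le\zeta_p\le1$ and $\zeta_p=1$ on $U_p$. For $\eta>0$ define

$$
\hat y=\sum_p\zeta_p\,(e_{i_p}-\eta\,t_p\nu_{i_p}),\qquad f_\gamma=-\Delta\hat y .
$$

For the load $f_\gamma$, a Newton step from $y=\hat y+\eta w$ leads to $\hat y+\eta w'$, where

$$
Aw'+\gamma Vw'=\gamma b,\qquad V=G(y),\qquad b=G(y)w-\eta^{-1}F(y).\tag{4.6}
$$

We claim that there are $\gamma_0,\eta_0$ such that, for all $\gamma\ge\gamma_0$, $\eta\le\eta_0$ and $k\ge0$,

$$
|w-W_k|_{L^\infty}\le\kappa\quad\Longrightarrow\quad|w'-W_{k+1}|_{L^\infty}\le\kappa/2.\tag{4.7}
$$

Otherwise (4.7) fails along a sequence with $\gamma\to\infty$ and $\eta\to0$, and by periodicity we may take $k$ fixed. We check the hypotheses of Lemma 4.1 with $S=S_{k+1}$ along this sequence.

Outside $\bigcup_pU_p'$ we have $y=\eta w\in K$ for small $\eta$, so $V$ and $b$ vanish there. On $U_p'$, convexity gives $\zeta_pe_{i_p}\in K$ and hence $\operatorname{dist}(y,K)\le\eta(|t_p|+|w|)$. By (4.1), $V$ and $b$ are uniformly bounded.

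On $U_p$ we have $y=e_{i_p}+\eta v$ with $v=w-t_p\nu_{i_p}$. For large $\gamma$, the function $W_k$ differs from $Y_k(s_p)$ by at most $\kappa$ on $U_p$. By (4.5),

$$
\nu_{i_p}\cdot v\ge\kappa\ \text{ if }p\in S_{k+1},\qquad\nu_{i_p}\cdot v\le-\kappa\ \text{ otherwise}.
$$

Since $v$ is bounded, (4.2) gives the required limits of $V$ and $b$ on $U_p$. Lemma 4.1 yields $w'\to W_{k+1}$ uniformly, a contradiction. This proves (4.7).

Fix $\eta=\eta_0$. Choose $c_0$ so small that $c_0|A^{-1}1|_{L^\infty}\le\eta\kappa/2$. By Lemma 1.1, replacing $f_\gamma$ by $f$ changes $w'$ by at most $\kappa/2$. Also $|A^{-1}f-\hat y|_{L^\infty}\le\eta\kappa/2$. For $y_0=A^{-1}f$, induction therefore gives

$$
|y_k-\hat y-\eta W_k|_{L^\infty}\le\eta\kappa\quad\text{for all }k\ge0.
$$

Let $p$ be the pin in Proposition 3.1(c). Its reading is above its threshold in the state $Y_\ell$ and below it in $Y_{\ell+1}$. By (4.5), $|W_{\ell+1}-W_\ell|>5\kappa$ on an open neighborhood $O$ of $\Sigma_p$ which does not depend on $\gamma$. Thus

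$$
|y_{j\ell+1}-y_{j\ell}|_{L^2}\ge3\eta\kappa\,|O|^{1/2}\quad\text{for all }j\ge1,
$$

and the assertion follows after decreasing $c_0$. Finally, if $y_0$ takes its values in $K$, then $y_1=A^{-1}f$ by (4.1). □

*Proof of Theorem 1.1.* Sufficiency is Theorem 2.1. If (1.5) fails, we may assume $\nu_1\cdot\nu_2\in(0,1)$, since the normals are distinct. For $i=1,2$ choose $e_i$ in the relative interior of the $i$th facet. Near $e_i$ both regularizations satisfy $F(y)=(\nu_i\cdot y-\psi_i)^+\nu_i$ and $G(y)=\chi_{\{\nu_i\cdot y>\psi_i\}}\nu_i\nu_i^T$. This gives (4.2), and (4.1) is immediate. Apply Theorem 4.1. □

With the shifts (2.1), the iteration can be made exactly periodic. Cycles for two constraints are necessarily long when the angle is close to a right angle.

**Theorem 4.2.** *Consider (R1) with $M=2$ and $\varepsilon=\nu_1\cdot\nu_2\in(0,1)$.*

(a) *For every sufficiently large $\gamma$ there are nonnegative piecewise constant shifts $\bar\lambda_1,\bar\lambda_2$ such that, for $f=0$ and $y_0=0$, the sequence $(y_k)_{k\ge1}$ has minimal period $2\lceil50/\varepsilon^2\rceil+2$.*

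(b) *For every $\gamma>0$ and all bounded loads and shifts, every nonconstant periodic sequence of iterates has period at least $1+1/\varepsilon$.*

*Proof.* (a) Take $W_k$ and $\kappa$ as above. Fix $\eta>0$ so small that $\eta|t_p|$ and $\eta(|W_k|_{L^\infty}+\kappa)$ are less than $\min(\psi_1,\psi_2)$ for all $p$ and $k$. Put

$$
\bar\lambda_i=\gamma\sum_{p:\ i_p=i}(\psi_i-\eta t_p)\chi_{U_p}.
$$

Suppose that $|y_k/\eta-W_k|_{L^\infty}\le\kappa$ and that $\gamma$ is large. By (4.5), constraint $i$ is then active exactly on the union of those $U_p$ with $p\in S_{k+1}$ and $i_p=i$. Thus $y_{k+1}/\eta$ solves the equation of Lemma 4.1 with

$$
V_\gamma=\sum_{p\in S_{k+1}}\chi_{U_p}\nu_{i_p}\nu_{i_p}^T,\qquad b_\gamma=\sum_{p\in S_{k+1}}\chi_{U_p}t_p\nu_{i_p}.
$$

For large $\gamma$ it is within $\kappa$ of $W_{k+1}$. Only finitely many sets occur, so one lower bound on $\gamma$ serves for all $k$, and induction applies. The iterate $y_k$ depends only on $S_k$, and it determines $S_{k+1}$. By Proposition 3.1(b,c) the minimal period is $\ell$.

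(b) Let the period be $\ell'$. Define $u_k$ by (2.2). These functions are bounded by Lemma 1.1, and they have period $\ell'$ after the first step. Put $v^k=u_{k+1}-u_k$, and let $\chi_i^k$ be the indicator function of $\{x:i\in J_k(x)\}$. For (R1), the inequality $\mu^{J_{k-1}}(y_k)\le\mu^{J_k}(y_k)$ holds without (1.5). It gives

$$
Av_i^k+\gamma\chi_i^k\,(v_i^k+\varepsilon v_j^k)\le0,\qquad\{i,j\}=\{1,2\}.
$$

Let $D$ be the maximum of $|(v_i^k)^-|_{L^\infty}$ over $i$ and over one period. Testing with $(v_i^k-\varepsilon D)^+$ shows that $v_i^k\le\varepsilon D$. The $v_i^k$ sum to zero over a period, so $D\le(\ell'-1)\varepsilon D$. If $D=0$, all $v^k$ vanish and the sequence is constant. Hence $(\ell'-1)\varepsilon\ge1$. □

**Remark 4.1.** The data in our counterexamples depend on $\gamma$, and we have not estimated $\gamma_0$. The results concern full steps with a fixed penalty parameter. They make no assertion about damping or about continuation in $\gamma$. Theorem 4.2 places the shortest possible period between the orders $\varepsilon^{-1}$ and $\varepsilon^{-2}$; its exact order remains open.

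## 5. Examples

In the first three examples the origin is taken to be an interior point of $K$.

**Example 5.1.** Let $K$ be a bounded convex polygon in the plane. The angles between consecutive normals add up to $2\pi$, and (1.5) requires each of them to be at least $\pi/2$. Hence the algorithm converges for all $f$, $\gamma$ and $y_0$ exactly when $K$ is a rectangle or a triangle without an obtuse angle. Cutting an arbitrarily small corner off a square destroys this property.

**Example 5.2.** Consider the Gibbs simplex $\{y\in\mathbb R^M:y_i\ge0,\ \sum_iy_i=1\}$ within its affine hull, so that the equality constraint is imposed exactly. Its normals satisfy $\nu_i\cdot\nu_j=-1/(M-1)$. Theorem 2.1 gives global and superlinear convergence for both regularizations and any number $M\ge2$ of phases.

**Example 5.3.** Let $K\subset\mathbb R^d$, $d\ge2$, be a compact convex body with $C^2$ boundary, for instance a ball. Take $F(y)=y-\Pi_Ky$, with $G=F'$ outside $K$ and $G=0$ on $K$. Outside $K$,

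$$
F(y)=\operatorname{dist}(y,K)\,\nu,\qquad G(y)=\nu\nu^T+O(\operatorname{dist}(y,K)),
$$

where $\nu$ is the outer normal at $\Pi_Ky$. The matrix $G(y)$ is symmetric with eigenvalues in $[0,1]$. Thus (4.1) holds, and the limits (4.2) hold at every boundary point. Every unit vector occurs as a normal, so Theorem 4.1 applies and global convergence fails for all sufficiently large $\gamma$.

**Example 5.4.** For $|\varepsilon|<1$ consider the componentwise constraints $z_1\le1$, $z_2\le1$ with the symmetric form

$$
a_\varepsilon(z,z)=\int_\Omega\big(|\nabla z_1|^2+|\nabla z_2|^2-2\varepsilon\,\nabla z_1\cdot\nabla z_2\big)\,dx
$$

and the penalty terms $\gamma\max(0,z_i-1)$. Choose unit vectors in $\mathbb R^2$ with $\nu_1\cdot\nu_2=\varepsilon$. The substitution $z=Ny$ gives $a_\varepsilon(z,z)=(1-\varepsilon^2)\int_\Omega|\nabla y|^2\,dx$. It turns the Newton iteration into (1.4) for (R1), with penalty parameter $\gamma/(1-\varepsilon^2)$. By Theorem 1.1, the method converges for all loads, penalty parameters and initial values if and only if $\varepsilon\le0$.

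For $\varepsilon<0$ the form violates the componentwise version of the weak maximum principle assumed in [11]. Indeed, for $0\le\phi\in H_0^1(\Omega)$, $\phi\neq0$, the function $z=(\phi,\phi/\varepsilon)$ satisfies $a_\varepsilon(z,z^+)=0$ although $z^+\ne0$. For systems, this hypothesis is therefore not necessary for global convergence. On the other hand, small $\varepsilon>0$ shows that it cannot be replaced by closeness of the form to one that satisfies it.

## References

[1] A. Alphonse, P. Dvurechensky, I.P.A. Papadopoulos and C. Sirotenko, LeAP-SSN: a semismooth Newton method with global convergence rates. arXiv:2508.16468 (2025).

[2] I. Ben Gharbia and J.Ch. Gilbert, Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix. *Math. Program.* **134** (2012) 349–364.

[3] A. Berman and R.J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, Philadelphia (1994).

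[4] J.-M. Bismut, Sur un problème de Dynkin. *Z. Wahrsch. Verw. Gebiete* **39** (1977) 31–53.

[5] O. Bokanowski, S. Maroso and H. Zidani, Some convergence results for Howard's algorithm. *SIAM J. Numer. Anal.* **47** (2009) 3001–3026.

[6] J. Bosch and M. Stoll, Preconditioning for vector-valued Cahn–Hilliard equations. *SIAM J. Sci. Comput.* **37** (2015) S216–S243.

[7] H.S.M. Coxeter, Discrete groups generated by reflections. *Ann. of Math.* **35** (1934) 588–621.

[8] F.E. Curtis, Z. Han and D.P. Robinson, A globally convergent primal-dual active-set framework for large-scale convex quadratic optimization. *Comput. Optim. Appl.* **60** (2015) 311–341.

[9] M. Hintermüller, K. Ito and K. Kunisch, The primal-dual active set strategy as a semismooth Newton method. *SIAM J. Optim.* **13** (2003) 865–888.

[10] G. Isac and A.B. Németh, Monotonicity of metric projections onto positive cones of ordered Euclidean spaces. *Arch. Math.* **46** (1986) 568–576.

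[11] K. Ito and K. Kunisch, Semi–smooth Newton methods for variational inequalities of the first kind. *ESAIM: M2AN* **37** (2003) 41–62.

[12] I.P.A. Papadopoulos and M. Hintermüller, Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622 (2026).

[13] C. Reisinger and Y. Zhang, A penalty scheme for monotone systems with interconnected obstacles: convergence and error estimates. arXiv:1808.04747 (2018).

[14] D. Wachsmuth, A globalized inexact semismooth Newton method for strongly convex optimal control problems. arXiv:2503.21612 (2025).
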